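# Exact Learning of Read-Twice Formulas of Bounded Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Read-twice Boolean formulas of depth $d$, with AND and OR gates of unbounded fan-in and arbitrary negations, are shown to be exactly learnable from membership and equivalence queries in deterministic time $n^{O(d^2)}$. The time is polynomial for every constant depth and quasi-polynomial for polylogarithmic depth. Polynomial time was previously known at depth two. Under cryptographic assumptions, a third occurrence of each variable rules out polynomial time already at depth two.

## 1 Introduction

### The Problem

How often may a formula repeat a variable before queries no longer suffice to learn it? Read-once formulas can be learned in polynomial time [4]. Read-thrice formulas cannot, under standard cryptographic assumptions [5]. For the case in between, Aizenstein and Pitt [1] and Hancock [8] gave algorithms for DNF, that is, for depth two. This paper treats every constant depth.

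The target $f$ is an AND/OR/NOT formula in which each of $n$ variables occurs at most twice. Fan-in is unrestricted, and negations do not count towards depth. A *membership query* returns the value of $f$ on a chosen assignment. An *equivalence query* submits a Boolean circuit, and returns either "yes" or an assignment on which the circuit and $f$ differ.

**Theorem 1** *There is a deterministic algorithm that exactly learns every read-twice formula of depth $d$ over $n$ variables, using membership and equivalence queries, in time $n^{O(d^2)}$.*

By the usual simulation of equivalence queries [3], these formulas are also PAC-learnable with membership queries under every distribution.

### Why Go Beyond DNF?

Read-twice formulas change character at depth three, where their satisfiability problem becomes NP-complete. To see this, give each literal occurrence in a CNF its own variable. For each original variable, add the requirement that all its positive copies or all its negative copies be false. The result is read-twice and has depth three. Thus one occurrence of a variable can sit in a hard constraint that prevents the learner from probing the other.

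The number two in Theorem 1 is very likely optimal. Learning read-thrice DNF is as hard as PAC-learning general DNF with membership queries (see [1, 5]). Given one-way functions, those queries do not help [5], and without them DNF is hard under an assumption on local pseudorandom generators [7].

The theorem has two limitations. The hypotheses are circuits rather than read-twice formulas, and polynomial time for unbounded depth is not obtained.

### Related work

Pillaipakkamnatt and Raghavan [12] learn read-twice DNF properly; see [13] for a recent survey of query learning. For general read-twice formulas of depth three or more, the distribution-free bounds we know are exponential in a power of $n$. An example is the bound $2^{n^{1/2+o(1)}}$ for all formulas of linear size [2].

Several ingredients below have earlier sources. Sensitive assignments and walks come from [1, 4], and walking towards a fixed reference assignment from [6]. Property 1 is the familiar fact that a minterm and a maxterm of a read-once formula meet exactly once [10]. Our linear tests are variants of span programs [11]. The scheme of levels is adapted from on-line learning of nested differences [9]. The proof of Theorem 1 uses no outside results.

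## 2 Definitions and Properties

Push all negations to the leaves. A formula is then a tree of AND and OR gates, each with at least two children, whose leaves are labelled by literals. The *height* of a node is the largest number of gates on a path from it to a leaf. A node counts as lying below itself. The formula $\neg g$ is the tree of $g$ with the gates exchanged and the labels complemented.

A variable is *doubled* if one of its literals labels two leaves, which are called *twins*. Otherwise it is *simple*, and we identify each of its literals with the leaf it labels, if any.

Two nodes, neither below the other, are *$\wedge$-related* or *$\vee$-related* according to the gate at their lowest common ancestor. The *$\vee$-siblings* of $v$ are the children of OR gates on the path from the root to $v$ (excluding $v$) that lie off that path. We write $e_{r\leftarrow i}$ for the assignment $e$ with literal $r$ set to $i$.

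**Definition 1** *Literal $r$ is* sensitive *at $e$ (for $g$) if $g(e_{r\leftarrow1})=1$ and $g(e_{r\leftarrow0})=0$.*

Sensitivity does not depend on the value of $r$ in $e$. Also, $r$ is sensitive for $g$ exactly when $\bar r$ is sensitive for $\neg g$.

**Definition 2** *A* 1-tree *contains the root, all children of each of its AND gates, and one child of each of its OR gates. It is a* 1-certificate *at $e$ if its leaves are true at $e$. The notions* 0-tree *and* 0-certificate *are dual. If $g(e)=1$, a node is* essential *at $e$ when it belongs to every 1-certificate at $e$.*

**Property 1** *A 1-tree and a 0-tree have exactly one common leaf, and it lies below all their common nodes. Incomparable nodes of a 1-tree are $\wedge$-related, and those of a 0-tree are $\vee$-related.*

**Property 2** *If $r$ is sensitive at $e$, then every 1-certificate at $e_{r\leftarrow1}$ and every 0-certificate at $e_{r\leftarrow0}$ has a leaf labelled $r$.*

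**Property 3** *Let $r$ label one leaf and be sensitive at $e$, and let $q$ be a false literal of another variable. If making $q$ true changes $g(e_{r\leftarrow1})$, then $\bar q$ labels a leaf $\wedge$-related to $r$. If it changes $g(e_{r\leftarrow0})$, then $q$ labels a leaf $\vee$-related to $r$.*

**Property 4** *If $g(e)=1$, then $v$ is essential at $e$ if and only if all its $\vee$-siblings are false.*

For Property 1, each common gate has exactly one common child. Properties 2 and 3 hold because a change of value must destroy every certificate. For Property 4, a certificate can be rerouted through a true $\vee$-sibling, and it has no other way to avoid $v$.

Put $F=(p_0\wedge f)\vee m_0$, with two new variables. Membership queries for $f$ answer those for $F$. From now on $n$ and $d$ refer to $F$.

**Definition 3** *A* task *is a tuple $(g,p,m,\rho^+,\rho^-)$. Here $g\in\{F,\neg F\}$, and $p,m$ are literals, called the* guards. *The* settings *$\rho^+,\rho^-$ are assignments to a common set of variables that includes those of the guards. Literal $p$ is true in both settings, and $m$ is false in $\rho^-$.*

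*A* point *is an assignment $a$ to the remaining, or* free, *variables. It is* positive *if $p$ is sensitive at $a\rho^+$, and* negative *if $m$ is sensitive at $a\rho^-$.*

We allow $p=\bar m$. Unless another setting is named, positive points are evaluated under $\rho^+$ and negative points under $\rho^-$.

**Definition 4** *A task is* sound of height $h$ *if the following hold.*

- **(S1)** *Each guard labels exactly one leaf, and these leaves meet at an OR gate of height at most $h$. Let $u_p,u_m$ be the children of this gate that contain them.*
- **(S2)** *The settings agree on all assigned leaves below $u_p$ and $u_m$, except possibly the leaf $m$.*
- **(S3)** *If $m$ is true in $\rho^+$, then $\bar p$ is not a leaf below $u_m$ that is $\vee$-related to $m$.*

The *initial task* has $g=F$, guards $p_0,m_0$, and both settings equal to $(p_0=1,m_0=0)$. It is sound of height $d$, and its positive and negative points are those of $f$.

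In a sound task, a *target leaf* is one that is $\wedge$-related to $p$ and $\vee$-related to $m$. It lies below $u_p$. A *mirror leaf* has the opposite relations and lies below $u_m$. A *target node* has only target leaves below it.

**Definition 5** *Let $a$ be positive with $r=p$, or negative with $r=m$. Let $q$ be false in $a$, and consider making it true. This move meets an* up block *if it changes the value of $g$ with $r\leftarrow0$, and a* down block *if it changes the value with $r\leftarrow1$. An up block* reveals *$q$, and a down block reveals $\bar q$.*

An unblocked move preserves the label of the point. Property 3 gives the following.

**Property 5** *In a sound task, an up block implies that $q$ labels a leaf $\vee$-related to $r$. A down block implies that $\bar q$ labels a leaf $\wedge$-related to $r$.*

## 3 Intuition behind the algorithm

Suppose first that each positive example came with a 1-certificate. By Property 1, a 0-certificate defines a linear form that equals 1 on the incidence vector of every 1-certificate, and hence on their affine hull. We could accept a point whenever the hull contains a vector supported on its true leaves. No negative point would be accepted, and each mistake would raise the dimension.

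Queries do not reveal whole certificates, so the hypothesis first simplifies its input. It walks towards a default assignment and skips the moves that would spoil a positive point. A hypothesis cannot make queries, so it must predict which moves are blocked. For simple variables, the necessary predictions turn out to be tasks of smaller height. The learner cannot tell which tasks are sound. It runs each with a limit on mistakes, and draws conclusions from those that exceed the limit.

A *certifier* classifies the end of the walk, and faces two difficulties. First, a skipped move may have falsified a subformula in which no literal is sensitive. The certifier uses earlier negative examples to find moves that expose such a subformula without raising any leaf inside it. Second, a doubled variable may be sensitive through either twin, and we never find out which. Instead, an identity (Lemma 9) splits the count of common leaves into terms that each need observable data from only one of the two examples. This suffices for linear algebra.

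### The algorithm

Each learner below keeps a hypothesis that is evaluated without queries. It receives labelled points that the hypothesis misclassifies, and it may *quit*.

The procedure learn-task marks literals of free variables as *seen*, *flagged* or *banned*. Initially nothing is marked. A flagged or banned literal is *troubled*. A free variable has the first status that applies:

- *fixed*, if it has an untroubled literal. The first such literal is its *default*.
- *flexible*, if both literals are seen and one is not banned. The first such literal is its *default*, and the other is its *held* literal.
- *monotone*, if exactly one literal is seen. This is its *monotone literal*.
- *idle*, otherwise.

For each literal $q$ there are three *separators*. They are trained on points where $q$ is false, and the blocks in the table refer to making $q$ true.

| Separator | Yes-points | No-points |
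|---|---|---|
| $\mathrm{Acc}_q$ | positive, with an up block | all negative points |
| $\mathrm{Rej}_q$ | negative, with an up block | all positive points |
| $\mathrm{Skip}_q$ | positive, with a down block | positive and unblocked |

**Figure 1: learn-task$(\tau,h)$.** If $h=0$, it quits at once.

```
hypothesis(a)
1. REPEAT n+1 times:
     FOR each fixed or flexible variable whose default q is false in a:
1a.    IF Acc_q accepts a THEN RETURN 1
1b.    IF Rej_q accepts a THEN RETURN 0
1c.    IF the variable is fixed, or Skip_q rejects a,
       THEN make q true in a
2. RETURN the certifier's answer on a

update(a)
Rerun hypothesis(a), finding the blocks at each step by queries.
As soon as one of rules 1-4 applies, carry out the first such and stop.
1. A block reveals an unseen literal: mark it seen.
2. A separator consulted at this step misclassified one of its yes- or
   no-points: give it the point. If it quits, ban q.
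3. The point is positive, has a down block, and the variable is fixed:
   flag q.
4. The point is negative and has a down block: ban q.
5. If no rule applied at any step, give the final point to the certifier.
Every new mark restarts the certifier. If the certifier quits, quit.
```

$\mathrm{Skip}_q$ is consulted only for flexible variables.

**Separators.** The *pattern* of a labelled point lists the at most eight values of $g$ obtained, under that point's setting, by reassigning the variables of $p,m,q$. A *candidate* for a yes-pattern $\pi$ and a no-pattern $\pi'$ is a task such that:

- its guards are literals of these three variables;
- its settings arise from those of the yes-side and the no-side by assigning these three variables;
- $\pi$ implies that a point is positive for it, and $\pi'$ implies that a point is negative.

There are $O(1)$ patterns and candidates. For each pair of recorded patterns, the separator runs learn-task$(\cdot,h-1)$ on the candidates in turn, moving on when one quits. It quits if some pair runs out of candidates.

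Let $H_{\pi,\pi'}$ be the current hypothesis for a pair. The separator's hypothesis is $\bigvee_\pi\bigwedge_{\pi'}H_{\pi,\pi'}$, over recorded patterns. If a counterexample has a new pattern, the pattern is recorded. Otherwise the point is a counterexample for some pair containing its pattern, and is passed to that pair's learner.

**The certifier.** Let $P(a)$ be the set of held literals true at $a$. From here on, "default literal" refers only to flexible variables. Held, default and monotone literals are called *active*.

For a positive point $e$ and a set $\Lambda$ of held literals, compute $\mathrm{view}(e,\Lambda)$ by making the following moves, in a fixed order, until none keeps the point positive: make a literal of $\Lambda$ true, or make a monotone literal false. If $e$ arises from $b$ by successive views, define the *indicator* of an active literal by

$$X_\ell(b,e)=\begin{cases}[\ell\in P(b)]&\ell\text{ held},\\ [\ell\text{ is true and sensitive at }e]&\text{otherwise.}\end{cases}$$

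In both cases, $X_\ell=1$ implies that $\ell$ is true at $b$.

For a negative point $c$, obtain $c^*$ by making monotone literals true, one at a time in a fixed order, until no such move keeps the point negative. Let $Q(c)$ be the set of monotone literals that are false and sensitive at $c^*$.

The certifier has two kinds of test. All linear algebra is over GF(2).

*The span test* keeps a list of negative points, called *references*. For a sequence $\sigma=(c_1,\dots,c_k)$ of references, let $b^\sigma$ arise from $b$ by views with $P(c_1),\dots,P(c_k)$ in turn. The vector of $b$ lists all products of at most $d+1$ indicators $X_\ell(b,b^\sigma)$, where the sequences in any one product are prefixes of a single sequence of length at most $d$. The test stores the vectors of its positive counterexamples. It accepts $a$ if their span contains a vector that is

- 1 on every product of at most two indicators of literals in $P(a)$, including the empty product, and
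- 0 on every product involving a literal false at $a$.

*A pairing test* has a parameter $\Lambda$. For positive $b$, the vector $x_b$ lists the products of at most $2d+1$ indicators $X_\ell(b,\mathrm{view}(b,\Lambda))$. For negative $c$, the vector $y_c$ lists the nonempty products of at most $2d$ indicators $[\ell\in Q(c)]$.

Let $A(a)$ be the space of $x$-vectors supported on products whose literals are all true at $a$. Let $O(a)$ be the space of $y$-vectors supported on products whose literals are all false at $a$. Let $U$ and $V$ be the spans of the stored $x_b$ and $y_c$. The test keeps a bilinear form $\Phi$ on $U\times V$ such that, for all stored $b$ and $c$,

$$\Phi(x_b,y)=0\quad(y\in V\cap O(b)),\qquad \Phi(x,y_c)=x[\emptyset]\quad(x\in U\cap A(c)).\tag{1}$$

It *fails* if no such form exists. It accepts $a$ if some $x\in U\cap A(a)$ has $x[\emptyset]=1$ and $\Phi(x,y)=0$ for all $y\in V\cap O(a)$.

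A *name* is a set of at most $3d+3$ held or monotone literals. A negative point $c$ *has* the name $\nu$ if $\nu\subseteq P(c)\cup Q(c)$. Let $N=n^{O(d)}$ be the number of names.

**Figure 2: The certifier.**

```
At the start of an epoch, each name gets level 1, Lambda = {},
and an empty pairing test.

Accept a iff it is accepted by the span test and by the pairing test
of every name whose held literals lie in P(a).

Positive counterexample: store it in one of these tests that rejects it.

Negative counterexample c:
1. Add c to the references and clear the span test's stored vectors.
2. Choose a name of c of least level.
3. IF its level is N+1 THEN start a new epoch (keeping the references)
   ELSE IF P(c) is not contained in its Lambda
        THEN add P(c) to Lambda and empty its pairing test
   ELSE store c in its pairing test.

When a pairing test fails, raise the level of its name by 1,
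set Lambda = {}, and empty the test.
```

## 4 Proof of Correctness

Fix a sound task of height $h$. Assume inductively that learn-task$(\cdot,h-1)$ never quits on sound tasks of height $h-1$. There are no sound tasks of height 0.

### Correctness of the separators and the walk

Call a literal $q$ of a simple free variable *admissible* if $q$ is not a leaf $\vee$-related to both guards, and $\bar q$ is not a leaf $\wedge$-related to $m$.

**Lemma 1** *Let $q$ be a literal of a simple free variable. If $q$ is a target leaf, then $\mathrm{Rej}_q$ never quits. If $q$ is admissible, it is never banned.*

**Proof:** A separator never quits if each pair of patterns that occurs has a sound candidate of height $h-1$. In particular, it never quits if it has no yes-points.

Write $\langle q,r,\alpha,\beta\rangle$ for the task $(\neg g,\bar q,\bar r,\alpha,\beta)$. It requires $q$ to be false in both settings and $r$ to be true in $\beta$. In terms of $g$, its positive points have $q$ sensitive under $\alpha$, and its negative points have $r$ sensitive under $\beta$. It is sound provided that:

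- $q$ and $r$ label one leaf each, and these meet at an AND gate;
- the settings agree in the two branches of that gate containing them, except possibly at $r$;
- if $r$ is false in $\alpha$, then $\bar q$ is not a leaf $\wedge$-related to $r$.

If $q$ is a target leaf, then $\langle q,p,\rho^-_{q\leftarrow0},\rho^+_{q\leftarrow0}\rangle$ serves for $\mathrm{Rej}_q$. Its guards meet below $u_p$, where the settings agree.

Now let $q$ be admissible. By Property 5, no negative point has a down block. If $\mathrm{Rej}_q$ has a yes-point, then $q$ is a target leaf, and this case has been handled. If $\mathrm{Skip}_q$ has a yes-point, then $\bar q$ is a target leaf, and $\langle\bar q,p,\rho^+_{q\leftarrow1},\rho^+_{q\leftarrow1}\rangle$ serves.

If $\mathrm{Acc}_q$ has a yes-point, then $q$ is a mirror leaf. It meets $m$ at an AND gate $\delta$ below $u_m$. Let $B$ be the set of leaves in the two branches of $\delta$ that contain $q$ and $m$. Put

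$$\alpha=\rho^+_{p\leftarrow0,\,q\leftarrow0},\qquad \beta=\rho^-_{m\leftarrow1,\,q\leftarrow0}.$$

Take a yes-point $a$ and a no-point $a'$. Then $q$ is sensitive at $a\alpha$, and $m$ is sensitive at $a'\beta$. By (S2), these settings can differ on $B$ only at $m$, $\bar m$ and $\bar p$.

If $p=\bar m$, they agree on $B$, and we use $\langle q,m,\alpha,\beta\rangle$. Otherwise let $\beta'=\beta_{p\leftarrow0}$ if $\bar p\in B$, and $\beta'=\beta$ if not. Then $\alpha$ and $\beta'$ can differ on $B$ only at $m$ and $\bar m$. Use the first of the following cases that applies. The choice depends on $a,a'$ only through their patterns.

1. *$m$ is not sensitive at $a'\beta'$.* Then $\bar p\in B$. Since $p$ is $\vee$-related to $m$, Property 3 shows that the value with $m\leftarrow0$ has changed. Hence $\bar p$ is sensitive at $a'\beta'_{m\leftarrow0}$ and is $\vee$-related to $m$. It therefore meets $q$ at $\delta$. By (S3), $m$ is false in $\alpha$. Use $\langle q,\bar p,\alpha,\beta'_{m\leftarrow0}\rangle$.

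2. *$m$ is true in $\alpha$, or $\bar m\notin B$.* Use $\langle q,m,\alpha,\beta'\rangle$. Admissibility gives the third soundness condition.

3. *$q$ is sensitive at $a\alpha_{m\leftarrow1}$.* Use $\langle q,m,\alpha_{m\leftarrow1},\beta'\rangle$.

4. *Otherwise.* Since $m$ is $\wedge$-related to $q$, Property 3 shows that making $m$ true changed the value with $q\leftarrow1$. So $\bar m$ is sensitive at $a\alpha_{q\leftarrow1}$. By admissibility and Property 3, $m$ is sensitive at $a'\beta'_{q\leftarrow1}$. Both leaves lie in $B$. If they meet at an OR gate, use $(g,\bar m,m,\alpha_{q\leftarrow1},\beta'_{q\leftarrow1,m\leftarrow0})$. If they meet at an AND gate, use $\langle\bar m,m,\alpha_{q\leftarrow1,m\leftarrow1},\beta'_{q\leftarrow1}\rangle$.

In cases 1, 3 and 4 the two settings agree on all of $B$. In every case the guards meet below $u_m$, so the task is sound of height $h-1$. □

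**Lemma 2** *A free variable with a target leaf is fixed, flexible, or both monotone and doubled. In the last case its monotone literal labels the twins. Every held literal labels exactly one leaf, and that leaf is $\wedge$-related to $p$.*

**Proof:** A seen literal labels a leaf. A literal becomes troubled only after some block on its variable has been observed. Hence a doubled variable that is not fixed is monotone, as described.

Suppose a simple variable has a target leaf $\ell$ and is not fixed. The leaf $\bar\ell$, if it exists, cannot be both $\wedge$-related and $\vee$-related to $m$. So one of the two literals, say $q$, is admissible. By Lemma 1 it is not banned, so it is flagged. Thus $\bar q$ is seen, and by Property 5 it is a target leaf.

Now $\mathrm{Acc}_{\bar q}$ has no yes-points, and $\mathrm{Rej}_{\bar q}$ never quits. Since $\bar q$ is troubled, a down block was observed when making $\bar q$ true. So $q$ is also seen, and the variable is flexible.

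Finally, every flexible variable is simple and its default is flagged. Apply Property 5. □

Call a positive or negative point an *end point* if all fixed variables have their default values and, in the positive case, all its true held literals are sensitive.

**Lemma 3** *Every point given to the certifier is an end point that it misclassifies.*

**Proof:** If rules 1–4 never apply, the walk does not return early and makes only unblocked moves. So the label is preserved. On a positive point, it skips exactly the moves with a down block. No move is made in the last round, so each true held literal is sensitive at the final point. □

### Correctness of the span test

The statuses do not change during a run of the certifier. Call a set of held literals *clear for $v$* if none of them lies below $v$ or is $\vee$-related to $v$. Such a set is clear for all nodes below $v$.

**Lemma 4** *Let $v$ be a target node.*

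*(a) A view whose set is clear for $v$ makes no false leaf below $v$ true. If $v$ was essential, it remains essential.*

*(b) Let $e$ arise from a positive end point $b$ by one or more such views, and let $S$ be a 1-certificate at $e$ that contains $v$. Let $c$ be a negative end point such that the set of the last view contains $P(c)$. Consider a leaf below $v$ that is false at $c$, with label $\ell$. If this leaf is in $S$, then $\ell$ is active and $X_\ell(b,e)=1$. Conversely, if $X_\ell(b,e)=1$, then $S$ has a leaf labelled $\ell$.*

**Proof:** (a) By Lemma 2, the only target leaves that a view makes true are those in its set. Each $\vee$-sibling of $v$ is either a target node or a $\vee$-sibling of $p$. Those of the first kind gain no true leaf, and those of the second kind are false at every positive point. Apply Property 4.

(b) Suppose the leaf is in $S$. By (S2) and the definition of end points, its variable is free and not fixed. By Lemma 2, $\ell$ is active.

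- If $\ell$ is held, it is true at $b$ by (a).
- If $\ell$ is a default literal, then $\bar\ell\in P(c)$, so the move making $\ell$ false is blocked at $e$. It has no up block, because $\bar\ell$ is $\wedge$-related to $p$. Hence $\ell$ is sensitive.
- If $\ell$ is monotone, the same argument applies, because $\bar\ell$ labels no leaf.

For default and monotone literals, the converse is Property 2. A held literal $\ell\in P(b)$ lies in every 1-certificate at $b$. Take one, and replace its part below $v$ by that of $S$. By (a), the result is a 1-certificate at $b$, so $\ell\in S$. □

For each negative end point $c$, fix a 0-certificate $T_c$ at $c^*$. It contains $m$, and hence $u_p$. By Property 2, it has a leaf labelled by each literal of $Q(c)$. By Lemma 2, its target leaves are false at $c$. If such a leaf has a monotone label, the label is in $Q(c)$, since making it true at $c^*$ is blocked and cannot meet a down block.

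Call $c$ *coherent* if the leaves of $P(c)\cup\{p\}$ are pairwise $\wedge$-related. These *marked* leaves are true at $c^*$, so none is in $T_c$.

For coherent $c$, descend in $T_c$ from $u_p$. At an OR gate, take the unique child with a marked leaf. At an AND gate, take the child in $T_c$. The first node with no marked leaf is the *exit* $K_c$. Its parent is an AND gate above some marked leaf $\mu_c$. A leaf $\vee$-related to $K_c$ is $\vee$-related to $\mu_c$, and so is not marked. Therefore $K_c$ is a target node and $P(c)$ is clear for it.

A coherent $c$ has *type I* if, for every leaf of $T_c$ below $K_c$ with a monotone label, the twin is $\vee$-related to $K_c$. It then *covers* the nodes of $T_c$ below $K_c$. Other coherent points have *type II*.

**Lemma 5** *Suppose the span test accepts a negative end point $c$. Then $c$ is coherent. If it has type I, it covers a node that no current reference covers.*

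**Proof:** Any one or two literals of $P(c)$ lie in $P(b)$ for some stored $b$, and thus in a 1-certificate together with $p$. This proves coherence.

Suppose $c$ has type I and every node $v$ that it covers is also covered by a reference $c_v$. Consider such a $v$ and a sequence $\sigma$ whose sets are clear for $v$. We construct a polynomial $R_{v,\sigma}$ in the indicators with two properties:

- each monomial involves a literal false at $c$;
- $R_{v,\sigma}(b)=1$ whenever $v$ is essential at $b^\sigma$.

Let $\sigma'$ be $\sigma$ followed by $c_v$. By Lemma 4(a), if $v$ is essential at $b^\sigma$, it is essential at $b^{\sigma'}$.

If $v$ is a leaf labelled $\ell$, take $X_\ell(b,b^{\sigma'})$, or 0 if $\ell$ is not active. Lemma 4(b) gives the second property. If $v$ is an AND gate, take $R_{u,\sigma}$, where $u$ is its child in $T_c$.

If $v$ is an OR gate, then for each child $u$ let $\chi_u$ be the sum of $X_\ell(b,b^{\sigma'})$ over the active labels of the leaves of $T_{c_v}$ below $u$. Suppose $v$ is essential at $b^{\sigma'}$, and let $S$ be any 1-certificate there. The twins of these leaves are $\vee$-related to $v$, so they are not in $S$. By Lemma 4(b), each summand indicates whether its leaf is in $S$. By Property 1, $\chi_u=[u\in S]$. As $S$ was arbitrary, the one child with $\chi_u=1$ is essential. Take

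$$R_{v,\sigma}=\sum_u\chi_uR_{u,\sigma'}.$$

Each step adds at most one to the degree and to the length of the sequence. Write $R=R_{K_c,\emptyset}$, and put $X_p=1$. Every monomial of $X_{\mu_c}(1-R)$ is then a coordinate of the test.

If $X_{\mu_c}=1$ at a positive end point, $K_c$ is essential there. So $X_{\mu_c}(1-R)=0$ is a linear relation on the whole span. The vector that accepts $c$ gives it the value 1, a contradiction. □

The tree has at most $4n$ nodes. Hence the certifier receives at most $4n$ negative counterexamples of type I, and all its other negative counterexamples have type II.

### Correctness of the pairing tests

**Lemma 6** *A pairing test stores at most $n^{O(d)}$ counterexamples before it fails or is emptied. It does not fail if there are vectors $s_b\perp O(b)$ and $t_c\perp A(c)$ such that, for all stored $b$ and $c$,*

$$\langle x_b,t_c\rangle+\langle s_b,y_c\rangle=1.\tag{2}$$

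**Proof:** We have $x_b\in A(b)$ and $y_c\in O(c)$. So a point whose vector is in the current span, and whose condition in (1) holds, is classified correctly. Each counterexample therefore enlarges $U$ or $V$, or shrinks the affine space of solutions to (1). All dimensions are $n^{O(d)}$.

Given (2), put $\Phi(x_b,y_c)=\langle s_b,y_c\rangle=x_b[\emptyset]-\langle x_b,t_c\rangle$. The first expression respects linear relations among the $y_c$, and the second respects those among the $x_b$. So $\Phi$ extends to a bilinear form. The two orthogonality conditions give (1). □

Call a family $\mathcal C$ of coherent points *compatible with $\nu$* if:

- $P(c')$ is clear for $K_c$, for all $c,c'\in\mathcal C$; and
- for each $c\in\mathcal C$, the parent of $K_c$ lies above $p$ or above a held literal of $\nu$.

**Lemma 7** *The pairing test of $\nu$ does not fail if the negative points assigned to $\nu$ since its $\Lambda$ was last reset form a family compatible with $\nu$.*

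**Proof:** For each stored $b$, fix a 1-certificate $S_b$ at $\mathrm{view}(b,\Lambda)$. Let $c$ be a stored negative point. Since $P(b)$ contains the held literals of $\nu$, the node $K_c$ is essential at $b$. The set $\Lambda$ contains $P(c)$ and is clear for $K_c$. By Lemma 4(a), $K_c\in S_b$. So the common leaf $\kappa$ of $S_b$ and $T_c$ lies below $K_c$.

Let $\eta$ be the sum of $X_\ell$ over the held and default leaves of $T_c$ below $K_c$. Let $Z$ be the set of twin pairs whose label $\ell$ is in $Q(c)$ and has $X_\ell=1$. Each pair in $Z$ meets both trees. By Lemma 4(b), exactly one of the following holds:

- $\kappa$ is held or default, it lies in no twin pair, and $\eta=1$;
- $\kappa$ lies in a pair of $Z$, and $\eta=0$.

With $E$ and $E^T$ from Lemma 9 in the appendix, both cases give

$$1=E+\eta\,(1-E^T).$$

For a set $W$ of twin pairs with monotone labels,

$$[W\subseteq Z]=\prod_{\ell\in W}X_\ell\cdot\prod_{\ell\in W}[\ell\in Q(c)].$$

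Thus each $S$-term is a coordinate of $y_c$ times a coefficient that depends only on $b$. The coefficient is zero unless the literals of $W$ are true at $b$. Collect these coefficients in $s_b$.

Every other term is a coordinate of $x_b$ times a coefficient that depends only on $c$. This coefficient is zero unless the coordinate involves a literal false at $c$. Collect these coefficients in $t_c$. Then (2) holds, and Lemma 6 applies. □

**Lemma 8** *A run of the certifier receives $n^{O(d)}$ negative counterexamples, and $n^{O(d^2)}$ counterexamples in all.*

**Proof:** Apply Lemma 10 of the appendix to the set of all type II end points. Remove the points having the resulting name, and repeat. This gives distinct names $\nu_1,\dots,\nu_r$, with $r\le N$. Every type II point has one of them, and the points whose first name in this list is $\nu_i$ are compatible with $\nu_i$.

Consider an epoch with no type I counterexample. We claim that the level of $\nu_i$ never exceeds $i$. Suppose the claim has held so far, and $c$ is assigned to $\nu_i$ at level $i$. Then $c$ has no name $\nu_j$ with $j<i$, since that name would have a smaller level. By Lemma 7, the test of $\nu_i$ does not fail at level $i$. This proves the claim, and shows that such an epoch never ends.

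By Lemma 5 there are therefore at most $4n+1$ epochs. In one epoch, a name passes through at most $N+1$ levels, since a test without negative points cannot fail. At each level its set $\Lambda$ grows at most $n$ times. By Lemma 6, the names handle $n^{O(d)}$ counterexamples in all, and these include every negative one.

So there are $n^{O(d)}$ references, and the span test has $n^{O(d^2)}$ coordinates. A positive point whose vector is in the span is accepted. Hence each counterexample to the span test raises its dimension. The test is cleared $n^{O(d)}$ times. □

### Proof of Theorem 1

Let the certifier quit if it exceeds either bound of Lemma 8, and let $L=n^{O(d^2)}$ be the second bound. Put $M_0=0$ and $M_h=Cn(M_{h-1}+L)$, for a sufficiently large constant $C$. Let learn-task$(\cdot,h)$ quit if it receives more than $M_h$ counterexamples. These limits apply whether or not the task is sound.

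On a sound task there are $O(n)$ new marks, and hence $O(n)$ runs of the certifier, none of which quits. There are $O(n)$ separators, and each receives $O(M_{h-1}+1)$ counterexamples. So the limit $M_h$ is not exceeded. This completes the induction on $h$.

Run learn-task on the initial task with $h=d$, submitting each hypothesis as an equivalence query. After at most $M_d=n^{O(d^2)}$ counterexamples, the answer is "yes".

Evaluating a hypothesis takes $O(n^2)$ evaluations at the next lower height, together with Gaussian elimination in dimension $n^{O(d^2)}$. This takes $n^{O(d^2)}$ time in all and uses no queries, so the hypothesis can be written as a circuit of that size. An update adds $O(n^2)$ queries, and at most one recursive update or one update of the certifier. The total time is $n^{O(d^2)}$.

If the depth is not known, try $d=2,3,\dots$ in turn, moving on whenever the learner quits. □

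## Appendix

Fix a read-twice formula of depth $d$. Let $S$ be a 1-tree and $T$ a 0-tree, with common leaf $\kappa$. Let $Z$ be any set of twin pairs, each of which meets both $S$ and $T$.

An *$S$-term of degree $k$* is a function $[W\subseteq Z]\,\varphi(S\cap W)$. Here $W$ is a fixed set of $k\ge1$ twin pairs, $S\cap W$ is the set of their leaves in $S$, and $\varphi$ is arbitrary. Define *$T$-terms* in the same way. A product of $S$-terms is an $S$-term, and likewise for $T$. The function $[W\subseteq Z]$ is a term of both kinds.

If a pair of $Z$ does not contain $\kappa$, then $S$ has exactly one of its leaves and $T$ has the other. For a sum $E$ of terms, let $E^S$ be the sum of $S$-terms obtained by replacing each $T\cap W$ with the complement of $S\cap W$. Define $E^T$ symmetrically. Then $E=E^S=E^T$ unless $\kappa$ lies in a pair of $Z$ mentioned by $E$.

**Lemma 9** *There is a sum $E$ of $S$-terms and $T$-terms of degree at most $2d$, depending only on the formula, such that $E=1$ whenever $\kappa$ lies in a pair of $Z$. In all other cases $E=E^T$.*

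**Proof:** For each node $v$ we construct a sum $E_v$ of degree at most twice the height of $v$. It mentions only pairs with both leaves below $v$, and it equals 1 whenever $\kappa$ lies in such a pair of $Z$. For a leaf, $E_v=0$. By symmetry between $S$ and $T$, it suffices to treat an AND gate $v$, with children $v_1,v_2,\dots$.

Call a pair *split* if its leaves lie below two different children of $v$. Let $z$ count the split pairs of $Z$. Let $k_j$ count those with a leaf in $S$ below $v_j$.

Call two split pairs *linked* if, below some child, one of them has a leaf in $S$ and the other has a leaf not in $S$. Let $\lambda$ be the number of two-element subsets of $Z$ consisting of linked split pairs. Both $k_j$ and $\lambda$ are sums of $S$-terms, and $z$ is a sum of terms of both kinds. Put

$$E_v=z-\lambda+(1-z)\sum_j\bigl(E_{v_j}-k_jE^S_{v_j}\bigr).$$

This is a sum of terms of the required degree.

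Suppose $\kappa$ lies in a pair of $Z$ below $v$. Then $T$ contains exactly one child $v_j$. Pairs entirely below another child are not in $Z$, so only the $j$th summand can be nonzero. Every split pair of $Z$ has a leaf in $T$ below $v_j$. If the pair does not contain $\kappa$, this leaf is not in $S$ and its twin is. So no two such pairs are linked.

If the pair of $\kappa$ is not split, then $\lambda=k_j=0$ and $E_{v_j}=1$. Hence $E_v=z+(1-z)=1$.

If the pair of $\kappa$ is split, it is linked to each other split pair of $Z$. So $\lambda=z-1$. Also $k_j=1$ and $E_{v_j}=E^S_{v_j}$. Again $E_v=1$.

Take $E$ to be the sum for the root. □

**Lemma 10** *For every nonempty set $\mathcal N$ of type II end points, there is a name $\nu$ such that the members of $\mathcal N$ having $\nu$ form a nonempty family compatible with $\nu$.*

**Proof:** Put $\mathcal N_0=\mathcal N$. While $\mathcal N_{i-1}$ is nonempty, choose a member $c_i$ whose exit $K_i$ is farthest from the root, and put $\mu_i=\mu_{c_i}$. Since $c_i$ has type II, some $\ell_i\in Q(c_i)$ labels a leaf below $K_i$ whose twin is not $\vee$-related to $K_i$. Define

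$$\mathcal N_i=\{c\in\mathcal N_{i-1}:\ \ell_i\in Q(c),\ \ \mu_i\in P(c)\cup\{p\},\ \ K_c\ne K_i\}.$$

Let $c\in\mathcal N_i$. If $T_c$ contained $K_i$, the descent defining $K_c$ would reach $K_i$, because $\mu_i$ is marked and lies below the parent of $K_i$. Then $K_c$ would be strictly below $K_i$, contrary to the choice of $c_i$. So $T_c$ avoids $K_i$.

However, $T_c$ has a leaf labelled $\ell_i$. Hence the twin lies outside $K_i$ and meets $K_i$ at an AND gate $\gamma_i$. At this gate, $T_c$ enters the child containing the twin.

Now let $c\in\mathcal N_k$. The gates $\gamma_1,\dots,\gamma_k$ lie in $T_c$, and $\gamma_i$ lies above $\mu_i$. If two of them were incomparable, they would be $\vee$-related by Property 1. Their marked leaves would then be $\vee$-related, contradicting coherence.

The gates are also distinct. Suppose $\gamma_i=\gamma_j$ with $i<j$. Both $c$ and $c_j$ belong to $\mathcal N_i$, so their certificates enter the same child of this gate. But $T_{c_j}$ enters the child containing $K_j$, and $T_c$ does not.

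So the $k$ gates are distinct and lie on one path, and $k\le d$. The process therefore stops with $\mathcal N_k=\emptyset$ for some $k\le d+1$.

Let $\nu$ consist of all the $\ell_i$ and all the $\mu_i\ne p$. The point $c_k$ has $\nu$. Every member of $\mathcal N$ having $\nu$ has its exit among $K_1,\dots,K_k$.

Finally, take $i=1,\dots,k$ in turn. If some member $c$ having the current $\nu$ has a literal of $P(c)$ below $K_i$, add one such literal to $\nu$. The family remains nonempty, and afterwards none of its members has exit $K_i$. At the end $|\nu|\le3d+3$.

Suppose $K_i$ is the exit of a remaining member. Then no remaining member $c'$ has a literal of $P(c')$ below $K_i$. Nor has it one $\vee$-related to $K_i$, since $c'$ is coherent and $\mu_i$ is marked for it. Also $\mu_i\in\nu\cup\{p\}$ lies below the parent of $K_i$. So the family is compatible with $\nu$. □
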